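# Bounding Ratio Estimation Error under Label Shift via One Weighted Moment Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the ratio estimation error bound for the Versatile Robust Label Shift (VRLS) estimator (Wu et al., 2025, Theorem 5.1). Two first-order optimality conditions show, deterministically, that the error is controlled by the distance between one $m\times m$ empirical matrix and its population counterpart, where $m$ is the number of classes. A Lipschitz estimate and one application of McDiarmid's inequality complete the proof. The resulting bound has explicit constants and no Rademacher term. It holds for every sample size, and for all predictors in the class simultaneously.

## 1 Introduction

A classifier is often deployed on a population whose class frequencies differ from those it was trained on. Under *label shift*, these frequencies are all that changes, and $p(x\mid y)$ is common to both populations. The test risk can then be recovered by weighting training examples with the ratios $p^{\rm te}(y)/p^{\rm tr}(y)$, which must be estimated from unlabeled test data.

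Maximum Likelihood Label Shift (MLLS) estimates the ratios by maximizing a likelihood built from the outputs of a predictor (Saerens et al., 2002; Alexandari et al., 2020; Garg et al., 2020). VRLS, due to Wu et al. (2025), trains that predictor with an entropy penalty. Their main statistical result, Theorem 5.1, bounds the distance between the estimated ratio vector and its population version. Since the ratio and the predictor are both learned, their proof uses uniform convergence over the two together.

We show that uniform convergence can be avoided. Predictions sum to one, so a suitably weighted second-moment matrix of the predictions also contains the gradient of the likelihood. Sampling error, curvature and the error of the predictor can all be read from this matrix. Our contributions are the following:

- We bound the estimation error by the deviation of this one matrix, without a Taylor expansion or a lower bound on an empirical Hessian.
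- We deduce a high-probability bound with prefactor $1/(\mu p_{\min})$, whose remaining constants depend only on the predictor class (Theorem 4.1).
- We recover Theorem 5.1 of Wu et al. under both readings of the expectation in its last term (Corollary 4.2).

## 2 Density Ratio Estimation and Its Error Analysis

**Uniform convergence.** Wu et al. (2025, Appendix E) combine strong convexity of the population loss with an excess-risk decomposition and two Rademacher bounds. Their argument ends with a bound on the *squared* error, although their theorem concerns the error itself. In addition, the inequality $r^\top f\le 1/p_{\min}$ used there gives curvature $\mu p_{\min}^2$ rather than $\mu p_{\min}$. We obtain the unsquared bound with the stated single power of $p_{\min}$, and we use none of their lemmas.

**Local expansion.** The closest earlier argument is that of Garg et al. (2020, Lemmas 3 and 4). For a fixed predictor, they expand the empirical likelihood to second order, use optimality of the population maximizer, and control the empirical gradient and Hessian separately. A second perturbation argument handles a change of predictor. We take from them the idea of using first-order optimality so that concentration is needed only at the population maximizer.

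*Table 1: Ingredients of the three analyses, for $n$ test samples.*

| Analysis | Deterministic part | Probabilistic part | Test-sample term |
|---|---|---|---|
| Wu et al. | Hessian bound, risk decomposition, Lipschitz estimate | Two uniform deviation bounds | Squared error $O(n^{-1/2})$ |
| Garg et al. | Taylor expansion, optimality, separate perturbation lemma | Gradient and Hessian concentration | Error $O_p(n^{-1/2})$ |
| This paper | Optimality, one scalar inequality, Lipschitz estimate | Concentration of one mean | Error $O(n^{-1/2})$, explicit for all $n$ |

## 3 The Weighted Moment Matrix: Gradient and Curvature Together

We work in the setting of Wu et al. There are $m$ labels, and $p_{\min}=\min_y p^{\rm tr}(y)>0$. As in their Appendices B and E, ratio vectors range over the compact convex set

$$
\mathcal R=\Big\{r\in\mathbb R_+^m:\ \sum_y r_y\,p^{\rm tr}(y)=1\Big\}.
$$

Every $r\in\mathcal R$ satisfies $1\le\|r\|_1\le 1/p_{\min}$.

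The predictor $f_\theta(x)$, for $\theta\in\Theta$ and $x\in\mathcal X$, is the softmax output of a neural network. By this we mean that its logits are a locally Lipschitz function of $(x,\theta)$ on the ambient Euclidean space, as they are for ReLU or smooth activations. VRLS trains it with the loss

$$
-\log f_\theta(x)_y+\zeta\sum_{c=1}^m f_\theta(x)_c\log f_\theta(x)_c,\qquad \zeta>0 .
$$

Let $\theta^\star\in\Theta$ minimize the expected training loss, and let $\hat\theta\in\Theta$ minimize its average over $n^{\rm tr}$ training examples. Given $n=n^{\rm te}$ i.i.d. test inputs $x_1,\dots,x_n$, choose

$$
r^\star\in\arg\max_{r\in\mathcal R}\ \mathbb E_{\rm te}\log\big(r^\top f_{\theta^\star}(x)\big),
\qquad
\hat r_\theta\in\arg\max_{r\in\mathcal R}\ \frac1n\sum_{j=1}^n\log\big(r^\top f_\theta(x_j)\big).
$$

The VRLS estimate is $\hat r_{\hat\theta}$. Wu et al. denote it by $\hat r_{n^{\rm te}}$ and write $r_{f^\star}$ for $r^\star$.

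Put $w=r^\star/\|r^\star\|_1$, a deterministic probability vector. For a probability vector $q$ with positive entries, define

$$
A(q)=\frac{qq^\top}{w^\top q},\qquad
M=\mathbb E_{\rm te}\,A\big(f_{\theta^\star}(x)\big),\qquad
M_n(\theta)=\frac1n\sum_{j=1}^nA\big(f_\theta(x_j)\big).
$$

Let $\mathbf 1$ be the all-ones vector. Since $q^\top\mathbf 1=1$ and $0<w^\top q\le1$,

$$
A(q)\mathbf 1=\|r^\star\|_1\,\frac{q}{q^\top r^\star},
\qquad\qquad A(q)\succeq qq^\top. \tag{1}
$$

The first relation says that $A(q)\mathbf 1$ is a positive multiple of the gradient of $r\mapsto\log(r^\top q)$ at $r^\star$. The second supplies the curvature.

## 4 Ratio Estimation Bounds

We use Assumptions 5.1 and 5.2 of Wu et al. As in their proof, the expectation in the second is over the test distribution.

**Assumption 4.1 (Boundedness).** The sets $\mathcal X$ and $\Theta$ are bounded in Euclidean norm.

**Assumption 4.2 (Calibration).** For some $\mu>0$, we have $\mathbb E_{\rm te}\big[f_{\theta^\star}(x)f_{\theta^\star}(x)^\top\big]\succeq\mu I_m$.

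By Assumption 4.1, $\mathcal X\times\Theta$ lies in a closed ball. On this compact convex set, $(x,\theta)\mapsto f_\theta(x)$ is locally Lipschitz and has positive entries. Hence there are $\tau\in(0,1]$ and $\Lambda>0$ such that, for all $x\in\mathcal X$ and $\theta,\theta'\in\Theta$,

$$
\min_y f_\theta(x)_y\ge\tau,\qquad
\|f_\theta(x)-f_{\theta'}(x)\|_2\le\Lambda\|\theta-\theta'\|_2. \tag{2}
$$

These are the same two properties of the network on which Wu et al. rely, and we need no others.

**Theorem 4.1 (Ratio Estimation Error Bound).** *Suppose Assumptions 4.1 and 4.2 hold, and set*

$$
B=\frac{\sqrt m}{2\tau},\qquad L=\frac{3\sqrt m\,\Lambda}{2\tau^2}.
$$

*For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta/2$, all $\theta\in\Theta$ and all maximizers $\hat r_\theta$ satisfy*

$$
\|\hat r_\theta-r^\star\|_2\le
\frac{8B}{\mu p_{\min}}\sqrt{\frac{\log(4/\delta)}{n}}
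+\frac{4L}{\mu p_{\min}}\|\theta-\theta^\star\|_2. \tag{3}
$$

*Proof.* See Appendix B. The only random event used concerns $M_n(\theta^\star)$, so $\theta$ may depend on the training and test data in any way. ∎

Theorem 5.1 of Wu et al. asserts that, given $\delta\in(0,1)$, there are constants $B,L>0$ for which

$$
\|\hat r_{\hat\theta}-r^\star\|_2\le
\frac{2}{\mu p_{\min}}\left(\frac{4}{\sqrt n}\mathrm{Rad}(\mathcal F)+4B\sqrt{\frac{\log(4/\delta)}{n}}\right)
+\frac{4L}{\mu p_{\min}}\,\mathbb E\|\hat\theta-\theta^\star\|_2 \tag{4}
$$

with probability at least $1-\delta$. Here, for independent uniform signs $\sigma_i$,

$$
\mathrm{Rad}(\mathcal F)=\frac1{\sqrt{n^{\rm tr}}}\,\mathbb E_\sigma\sup_{(r,\theta)\in\mathcal R\times\Theta}\Big|\sum_{i=1}^{n^{\rm tr}}\sigma_i\,r^\top f_\theta(x_i^{\rm tr})\Big|\ \ge 0 .
$$

In their proof, the last expectation in (4) arises from integrating over a test input with $\hat\theta$ held fixed, so it equals $\|\hat\theta-\theta^\star\|_2$. It could also be read as an average over the training sample. We cover both readings.

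**Corollary 4.2 (Theorem 5.1 of Wu et al.).** *Under Assumptions 4.1 and 4.2, inequality (4) holds with probability at least $1-\delta$, even with the Rademacher term deleted. In terms of the constants of Theorem 4.1, one can take*

1. *$B$ and $L$, if the expectation holds $\hat\theta$ fixed;*
2. *$B$ and $2L/\delta$, if the expectation averages over the training sample.*

*Proof.* For the first case, take $\theta=\hat\theta$ in (3). For the second, Markov's inequality gives $\|\hat\theta-\theta^\star\|_2\le(2/\delta)\,\mathbb E\|\hat\theta-\theta^\star\|_2$ with probability at least $1-\delta/2$. Intersect this event with that of Theorem 4.1. ∎

The statement of Wu et al. fixes $\delta$ before the constants, so it permits the dependence on $\delta$ in the second case. Appendix C shows that some such dependence is unavoidable under that reading.

The squared inequality at the end of their proof follows too. Any $r,r'\in\mathcal R$ satisfy $\|r-r'\|_2^2\le\|r\|_1^2+\|r'\|_1^2\le2/p_{\min}^2$. Thus (4) remains true with its left side squared once both constants are multiplied by $\sqrt2/p_{\min}$.

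## 5 Conclusions and Limitations

The VRLS error bound follows from two optimality conditions and the concentration of one bounded random matrix. The entropy penalty enters only through $\theta^\star$ and $\hat\theta$, so the proof applies to any training rule.

Like the original theorem, ours measures the distance to $r^\star$. It does not bound $\|\hat\theta-\theta^\star\|_2$, or the gap between $r^\star$ and the true ratio. Our $B$ is proportional to $1/\tau$, whereas the constant that Wu et al. use for the squared error is logarithmic in $1/\tau$. Our estimates use $\tau$ only as a lower bound on $w^\top f_\theta(x)$, so it can be replaced by $\max\{\tau,\min_y w_y\}$. We do not treat the separate optimization results of Wu et al.

## Appendix

- Appendix A discusses further related work and the origin of our tools.
- Appendix B contains the complete proof of Theorem 4.1.
- Appendix C gives an example about the constants. It is not needed for the proof.

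## A Related Work

**Label shift estimation.** Lipton et al. (2018) and Dussap et al. (2023) prove finite-sample bounds for moment-matching estimators, which are defined directly through empirical means. Inequality (7) below gives the likelihood estimator a comparable reduction to a mean. Lecestre (2025) analyzes the likelihood estimator through the theory of $\rho$-estimation. That analysis gives robustness guarantees without a lower bound on the predictions, with a Hellinger misspecification term and an extra logarithmic factor in $n$.

**Logarithmic loss.** The first-order conditions we use are those of the log-optimal portfolio (Cover and Thomas, 2006, Chapter 16). Keeping a quadratic correction to a linearized logarithm is familiar from exp-concave optimization (Hazan et al., 2007). General excess-risk bounds for exp-concave losses (Yang et al., 2017; Puchkin and Zhivotovskiy, 2023) apply when the predictor is fixed, but their proofs involve uniform deviation arguments that we do not need.

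**Concentration.** Combining a second-moment bound with McDiarmid's inequality is a standard way to control a mean in Hilbert space (see Shawe-Taylor and Cristianini, 2004, Chapter 4). What is new here, to our knowledge, is the reduction (7) to the single matrix $M_n(\theta)-M$, with a weighting that costs only one power of $p_{\min}$.

## B Proof of Theorem 4.1

*Proof.* Fix the sample, a parameter $\theta\in\Theta$ and a maximizer $\hat r=\hat r_\theta$. Write $d=\hat r-r^\star$ and $p=p_{\min}$. At a maximizer over a convex set, the derivative toward any other point of the set is nonpositive. We use this fact twice.

*Optimality of $r^\star$.* Since $r^\top f_{\theta^\star}(x)\ge\tau$ on $\mathcal R$, we may differentiate the population objective under the expectation. By (1), its derivative at $r^\star$ in direction $d$ is $d^\top M\mathbf 1/\|r^\star\|_1$, so $d^\top M\mathbf 1\le0$. By (1) and Assumption 4.2, $M\succeq\mu I_m$. Therefore

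$$
d^\top M(\mathbf 1-pd)\le-\mu p\,\|d\|_2^2. \tag{5}
$$

*Optimality of $\hat r$.* For a positive probability vector $q$, we have $q^\top r^\star=q^\top\hat r-q^\top d$ and $0<q^\top\hat r\le1/p$. Hence

$$
\frac{q^\top d}{q^\top\hat r}
=\frac1{q^\top r^\star}\left(q^\top d-\frac{(q^\top d)^2}{q^\top\hat r}\right)
\le\frac{q^\top d-p\,(q^\top d)^2}{q^\top r^\star}
=\frac{d^\top A(q)(\mathbf 1-pd)}{\|r^\star\|_1}.
$$

Average over $q=f_\theta(x_1),\dots,f_\theta(x_n)$. The average of the left side is minus the derivative of the empirical objective at $\hat r$ in direction $r^\star-\hat r$, so it is nonnegative. Therefore

$$
d^\top M_n(\theta)(\mathbf 1-pd)\ge0. \tag{6}
$$

*Conclusion.* The entries of $p\hat r$ and $pr^\star$ lie in $[0,1]$, so $\|\mathbf 1-pd\|_2\le2\sqrt m$. Subtracting (5) from (6) gives

$$
\mu p\,\|d\|_2^2\le d^\top\big(M_n(\theta)-M\big)(\mathbf 1-pd)\le2\sqrt m\,\|d\|_2\,\|M_n(\theta)-M\|_F,
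$$

where $\|\cdot\|_F$ is the Frobenius norm. Thus, for every sample and every $\theta$,

$$
\|\hat r_\theta-r^\star\|_2\le\frac{2\sqrt m}{\mu p_{\min}}\,\|M_n(\theta)-M\|_F. \tag{7}
$$

By the triangle inequality and Lemmas B.1 and B.2 below, with probability at least $1-\delta/2$,

$$
\|M_n(\theta)-M\|_F\le\frac{3\Lambda}{\tau^2}\|\theta-\theta^\star\|_2+\frac2\tau\sqrt{\frac{\log(4/\delta)}n}
\qquad\text{for all }\theta\in\Theta .
$$

Substituting this in (7) gives (3). ∎

**Lemma B.1 (Change of Predictor).** *For every sample and every $\theta\in\Theta$,*

$$
\|M_n(\theta)-M_n(\theta^\star)\|_F\le3\Lambda\tau^{-2}\|\theta-\theta^\star\|_2 .
$$

*Proof.* Let $q=f_\theta(x_j)$ and $s=f_{\theta^\star}(x_j)$. Then

$$
A(q)-A(s)=\frac{(q-s)q^\top+s(q-s)^\top}{w^\top q}+\frac{w^\top(s-q)}{(w^\top q)(w^\top s)}\,ss^\top .
$$

The vectors $q,s,w$ have Euclidean norm at most one, and $w^\top q,\,w^\top s\ge\tau$. The right side therefore has Frobenius norm at most $(2\tau^{-1}+\tau^{-2})\|q-s\|_2\le3\tau^{-2}\|q-s\|_2$. Apply (2) and average over $j$. ∎

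**Lemma B.2 (Concentration of One Mean).** *With probability at least $1-\delta/2$,*

$$
Z:=\|M_n(\theta^\star)-M\|_F\le\frac2\tau\sqrt{\frac{\log(4/\delta)}n}.
$$

*Proof.* We use the inequality of McDiarmid (1989): if a function $Z$ of $n$ independent variables changes by at most $c$ when any one variable is replaced, then $\Pr(Z>\mathbb EZ+t)\le\exp(-2t^2/(nc^2))$ for all $t>0$.

The matrices $A(f_{\theta^\star}(x_j))$ are i.i.d., with mean $M$ and Frobenius norm at most $1/\tau$. Their variances add, so $\mathbb EZ\le(\mathbb EZ^2)^{1/2}\le1/(\tau\sqrt n)$. Replacing one $x_j$ changes $Z$ by at most $c=2/(n\tau)$. Hence, with probability at least $1-\delta/2$,

$$
Z\le\frac{1+\sqrt{2\log(2/\delta)}}{\tau\sqrt n}.
$$

Finally, $\big(1+\sqrt{2\log(2/\delta)}\big)^2\le2+4\log(2/\delta)\le4\log(4/\delta)$. ∎

## C Dependence of the Constants on the Confidence Level

**Proposition C.1.** *Suppose the last expectation in (4) averages over the training sample. For every $\zeta>0$, there is a label shift problem satisfying Assumptions 4.1 and 4.2 in which no fixed $B,L$ make (4) hold with probability at least $1-\delta$ for all $\delta$, $n^{\rm tr}$ and $n$.*

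*Proof.* Let $x,y\in\{\pm1\}$, with uniform training labels and $\Pr(x=y\mid y)=3/4$. Take logits $(\theta x,-\theta x)$, so that $f_\theta(x)=\frac12(1+tx,\,1-tx)$ with $t=\tanh\theta$.

If $xy$ has mean $\rho$, the VRLS training objective is a strictly convex function $J_\rho$ of $t\in(-1,1)$, with

$$
J_\rho'(t)=\frac{t-\rho}{1-t^2}+\zeta\operatorname{artanh}t .
$$

The population value is $\rho=1/2$, and $J'_{1/2}$ vanishes at some $t^\star\in(0,1/2)$. Set $\Theta=\{\theta:\ t^\star/2\le\tanh\theta\le t^\star\}$, so that $\tanh\theta^\star=t^\star$.

Write $N=n^{\rm tr}$, and let $\hat\rho$ be the mean of $xy$ over $N$ i.i.d. training examples. As $N\to\infty$, almost surely $J_{\hat\rho}\to J_{1/2}$ uniformly on $[t^\star/2,t^\star]$. Thus $\hat\theta\to\theta^\star$ almost surely, and $\mathbb E|\hat\theta-\theta^\star|\to0$ by bounded convergence. However, the event $\hat\rho=-1$ has probability $4^{-N}$. On this event $J_{\hat\rho}$ is increasing on the interval, so $\tanh\hat\theta=t^\star/2$.

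Draw an independent test sample with $\mathbb E_{\rm te}\,y=t^\star/2$, so that $\mathbb E_{\rm te}\,x=t^\star/4$. Assumption 4.2 holds because the two values of $f_{\theta^\star}(x)$ are linearly independent and both have positive probability.

The elements of $\mathcal R$ are $r=(1+c,1-c)$ with $|c|\le1$, and $r^\top f_\theta(x)=1+ctx$. If $x$ has mean $\eta$ with $|\eta|<t$, the mean of $\log(1+ctx)$ is uniquely maximized at $c=\eta/t$. Hence $r^\star$ corresponds to $c=1/4$. On the event $\hat\rho=-1$, the estimated $c$ tends to $1/2$ almost surely as $n\to\infty$, so the error tends to $\sqrt2/4>1/3$.

Given $B$ and $L$, fix $N$ so large that the last term of (4) is below $1/4$, and put $\delta=4^{-N}/2$. Since $\mathrm{Rad}(\mathcal F)\le2\sqrt N$, the right side of (4) is below $1/3$ for all large $n$. For all large $n$, the left side exceeds $1/3$ with probability greater than $\delta$. ∎
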